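# How many prices per metaorder are needed to learn optimal execution under linear transient impact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader executes $N$ buy metaorders in a linear propagator model with Brownian noise and an unknown decay kernel. For each order she records the realized cost and $m$ prices at times of her choice. We determine how her minimax regret depends on $m$. For convex kernels whose slope lies between two known negative constants, the regret is of order $N^{2/3}$ for $m=0$, $N^{3/5}$ for $m=1$, and $\sqrt{N/m}+N^{1/3}$ for $2\le m\le\infty$, with no logarithmic gaps. In this class, order $N^{1/3}$ prices per metaorder are therefore necessary and sufficient to attain the rate of the full trajectory. For $m\ge2$, no other $m$ linear summaries improve the rate, and prices on a fixed finite grid leave it at $N^{2/3}$. For a nonparametric class around a power-law kernel of known exponent, the regret is $\sqrt N$ up to logarithms from costs alone, and at most polylogarithmic with one price per order.

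## 1 Introduction

A large order moves the price against the trader who submits it, and this displacement decays over time. The best way to spread the order over its execution window depends on the shape of the decay, which has to be learned from earlier executions. Standard calibrations keep very little of each execution, often little more than its volume weighted average price (VWAP) [2, 5]. A trading desk would like to know how much this economy costs, and what it should record instead.

Li et al. [13] studied the question through the Fisher information of parametric models. In the Almgren–Chriss model, they showed that three suitably placed prices dominate the usual VWAP-based statistics. In common propagator models, they showed that no reduction of the sampled trajectory is sufficient. Their numerical examples nevertheless suggest diminishing returns to additional prices, and they left the quantification of this effect open.

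A comparison of regular parametric experiments can only reveal constant factors, because each converges at the same rate. It also leaves out a resource that the trader has: she can vary her schedules to make their costs more informative, at the expense of worse execution. We therefore let the kernel be nonparametric and allow each order to depend on all earlier data. We measure a type of data by the *regret* it permits, which is the total expected cost of $N$ orders in excess of what a trader who knows the kernel would pay.

For linear impact and convex kernels with slope in a known interval $[-B,-b]$, $0<b<B$, we obtain the following rates. Each is both an upper and a lower bound.

| Record kept for each metaorder | Minimax regret |
|---|---|
| Cost, with or without prices on a fixed finite grid | $N^{2/3}$ |
| Cost and one freely timed price | $N^{3/5}$ |
| Cost and $m\ge2$ freely timed prices or linear summaries | $\sqrt{N/m}+N^{1/3}$ |
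| Full price trajectory | $N^{1/3}$ |

Trajectory data thus change the rate of learning. The first and the second price each lower the exponent. Further prices reduce the regret like $m^{-1/2}$ until $m$ is of order $N^{1/3}$, after which they can only improve the constant. For kernels near a power law, one price reduces a polynomial regret to a polylogarithmic one.

The source of the gain is time symmetry. If a schedule is symmetric about the middle of the window, then its mean price path, added to its own time reversal, is the first variation of the expected cost. Prices therefore measure the gradient of the objective while the trader executes her current best schedule. The realized cost measures only the value of the objective, so she must pay for deviations to learn in which direction to move.

### 1.1 Related Works and Motivation

#### 1.1.1 Market Impact Modeling and Estimation

Propagator models were developed in [4, 8, 16]. For convex decreasing kernels, the optimal strategy exists and trades in one direction only [1, 10]. Its analytic structure for completely monotone kernels was found in [18]. Shape-constrained kernel estimators are studied in [12, 14], and regret for learning a parametric impact model in [17].

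The closest work on regret is by Neuman and Zhang [15]. They observe full trajectories and obtain regret of order $N^{3/4}$ for regular nonparametric kernels, with larger exponents for singular ones. Their model includes a trading signal and a strictly positive temporary impact, so neither model contains the other. We know of no earlier minimax comparison of costs, sampled prices and trajectories.

#### 1.1.2 Sequential Design and Bandit Optimization

In a fixed finite dimension, strongly convex problems admit logarithmic regret from gradients [11], whereas function values force square-root regret [19]. Our lower bounds for costs use Shamir's idea [19] of bounding information by regret. For convex kernels we combine it with Assouad's method [22]. The cost-only policies use simultaneous perturbations [21] and shrinkage of the feasible set [7].

Those results do not give the table above. Here the decision is a monotone function that can jump anywhere, a few prices reveal only part of the gradient, and exploratory orders must remain buy programs. Adaptive sampling is known to matter for convex regression [20]. Our sampling mesh is a variant of the partitions of Birman and Solomyak [3], used in the spirit of adaptive finite elements [6].

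### 1.2 Roadmap and Outline

Section 2 defines the experiments and represents the optimal schedule as the fixed point of a contraction. Section 3 proves the rates in the table (Theorems 1 and 2). Section 4 treats power-law kernels (Theorem 3), and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 Basic Setup and Framework

### 2.1 Background and Model

Each metaorder buys one unit during $[0,1]$. A *strategy* is a probability measure $\mu$ on $[0,1]$, whose atoms are block trades. Its *schedule* is $X(t)=\mu([0,t])$, extended by $0$ to the left of the window and by $1$ to the right. We write $\mu_X$ for the strategy with schedule $X$.

The schedules form a closed convex subset $\mathcal X$ of $L^2(0,1)$, namely the nondecreasing functions with values in $[0,1]$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Relative to the arrival price, the price is

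$$S_t=\bar S_t+\sigma W_t,\qquad \bar S_t=\int_{[0,t)}G(t-s)\,\mu(ds)+\tfrac12G(0)\mu(\{t\}). \tag{1}$$

Here $W$ is a standard Brownian motion, $\sigma>0$, and $G$ is the decay kernel. The last term is the usual convention that a block is filled halfway between the prices before and after it. The realized cost is the order's average execution price $\widehat J=\int S_t\,\mu(dt)$. It is Gaussian with variance $\sigma^2\|1-X\|^2$ and mean

$$J_G(\mu)=\frac12\iint G(|t-s|)\,\mu(ds)\,\mu(dt). \tag{2}$$

We also use (2) for signed measures and kernels. We write $J_G(X)=J_G(\mu_X)$ and $J_G^*=\inf_{\mathcal X}J_G$, and drop $G$ when it is clear.

**Assumption 1 (Convex Decay).** Constants $0<b<B$ are known. The kernel belongs to the class $\mathcal G$ of continuous convex functions $G:[0,1]\to[0,\infty)$ with $b\le -G'\le B$ almost everywhere.

**Example 1.** For suitable $b$ and $B$, the class contains the exponential kernel $e^{-\rho t}$ and the shifted power law $l_0(l_0+t)^{-\gamma}$. The latter shape is supported empirically in [12]. Kinks and an arbitrary permanent component are allowed.

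### 2.2 Statistical Experiment and Regret

Orders $n=1,\dots,N$ follow (1) with the same kernel and independent Brownian motions.

**Definition 1.** Before each order, a *policy with budget $m$* chooses a strategy $\mu_n$ and $m$ sampling times. The choice is a measurable function of earlier records and independent randomization. The policy then records the realized cost and the $m$ prices. For $m=\infty$ it records the whole path. The minimax regret over a class $\mathcal F$ of kernels is

$$R_N(m;\mathcal F)=\inf_{\text{policies}}\ \sup_{G\in\mathcal F}\ \mathbb E_G\sum_{n=1}^N\big(J_G(\mu_n)-J_G^*\big).$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $b,B,\sigma$, and on the fixed grid or the exponent $\gamma$ where these appear. They never depend on $N$ or $m$.

### 2.3 The Price Trajectory as a Gradient

Define the potential of a schedule and the associated gradient step by

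$$\varphi_X(t)=\int G(|t-s|)\,\mu_X(ds),\qquad TX=X+\frac{\varphi_X'}{2B}.$$

Call $X$ *symmetric* if $\mu_X$ is invariant under $t\mapsto1-t$. The symmetric schedules form a closed convex set $\mathcal X_{\rm sym}$. Splitting the integral at $t$ and reflecting its second part gives

$$\varphi_X(t)=\bar S_t+\bar S_{1-t},\qquad X\in\mathcal X_{\rm sym},\quad 0\le t\le1. \tag{3}$$

Existence and uniqueness of the optimum are known [10]. We need the following quantitative version.

**Lemma 1 (Contraction).** *Let $G\in\mathcal G$, $q=1-b/B$ and $X,Y\in\mathcal X$.*

1. *We have $TX\in\mathcal X$ and $\|TX-TY\|\le q\|X-Y\|$.*
2. *We have $J(X)-J(Y)=-\langle\varphi_Y',X-Y\rangle+J(\mu_X-\mu_Y)$, and the last term lies between $b\|X-Y\|^2$ and $2B\|X-Y\|^2$.*
3. *The fixed point $X^*$ of $T$ is the unique optimal schedule. It is symmetric, and*
$$b\|X-X^*\|^2\le J(X)-J^*\le2B\|X-X^*\|^2. \tag{4}$$

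*Proof.* Put $g=-G'$. Differentiating the potential gives, for almost every $t\in(0,1)$,

$$TX(t)=\int\Phi(t-s)\,\mu_X(ds),\qquad \Phi(x)=\begin{cases}g(-x)/(2B),&x<0,\\ 1-g(x)/(2B),&x\ge0.\end{cases} \tag{5}$$

The function $\Phi$ is nondecreasing on $(-1,1)$ with values in $[b/(2B),1-b/(2B)]$. Hence $TX\in\mathcal X$, and the Stieltjes measure $\pi=d\Phi$ has mass at most $q$. With $e=X-Y$, Fubini's theorem gives $TX-TY=\pi*e$ on $(0,1)$. Young's inequality proves part 1.

For Lipschitz $f$, integration by parts gives

$$\int f\,d(\mu_X-\mu_Y)=-\langle f',e\rangle. \tag{6}$$

Expanding (2) now yields the identity in part 2. The bounds follow from

$$J(\mu_X-\mu_Y)=-\tfrac12\langle\varphi_X'-\varphi_Y',e\rangle=B\langle e-\pi*e,e\rangle$$

and $|\langle\pi*e,e\rangle|\le q\|e\|^2$.

By part 1, $T$ has a unique fixed point, and $\varphi_{X^*}'=0$ there. Part 2 gives (4). Symmetry follows from uniqueness and the invariance of $J$ under reflection. ∎

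## 3 Convex Decay Kernels

Set

$$r_N(0)=N^{2/3},\qquad r_N(1)=N^{3/5},\qquad r_N(m)=\sqrt{N/m}+N^{1/3}\quad(2\le m\le\infty).$$

**Theorem 1.** *Under Assumption 1, for every $N\ge1$ and $m\in\{0,1,2,\dots,\infty\}$,*

$$c\,r_N(m)\le R_N(m;\mathcal G)\le C\,r_N(m).$$

*The policies attaining the upper bounds do not need to know $N$ or $\sigma$. For $m\ge1$ they do not use the realized costs.*

A *linear summary* is a statistic $\int S_t\,\lambda(dt)$, where $\lambda$ is a finite signed measure. Prices, returns and averages over time windows are examples.

**Theorem 2.** *Under Assumption 1, the following hold for every $N\ge1$.*

1. *Fix $p\ge0$ times $t_1,\dots,t_p$. If each record consists of the cost and the prices at these times, the minimax regret lies between $cN^{2/3}$ and $CN^{2/3}$. The constant $c$ may depend on the times.*
2. *If each record consists of the cost and $m\ge2$ linear summaries, chosen before each order from the earlier records, the minimax regret lies between $c\,r_N(m)$ and $C\,r_N(m)$.*

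**Remark 1.** The cost and a single price are each one number per order, yet the price gives the better exponent. By Theorem 2, this advantage requires the freedom to move the sampling time between orders. Fixed sampling times, as in the designs of [13], can improve only the constant in the worst case over $\mathcal G$.

### 3.1 Sampling Strategy and Upper Bounds

The policy iterates a noisy version of $T$. The difficulty is that $TX$ may jump at unknown locations. We show that a mesh built from the known schedule $X$ resolves $TX$ well enough to preserve the contraction.

Fix $X\in\mathcal X$, $0<\varepsilon\le1/2$ and an integer $M\ge1$. Let

$$w(\ell)=\max(\varepsilon,\varepsilon^2/\ell),\qquad z(\ell)=\min(\ell/\varepsilon,\varepsilon/\ell).$$

For a half-open interval $I$, let $aI$ be the concentric half-open interval of length $a|I|$. Starting from $[0,1)$, bisect an interval $I$ whenever

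$$\mu_X(5I)>w(|I|). \tag{7}$$

The first interval is always bisected, and no interval of length at most $\varepsilon^2$ is. Call the terminal intervals *leaves*, and divide each leaf into $M$ equal *cells*. Let $P$ be the orthogonal projection onto functions that are constant on cells.

**Lemma 2 (Adaptive Mesh).** *There are at most $20z(\ell)/\varepsilon$ leaves of length $\ell$. For every $F\in\mathcal X$,*

$$\|F-PF\|\le6M^{-1/2}\big(\|F-X\|+\varepsilon\big). \tag{8}$$

From now on, fix $M$ so that $6M^{-1/2}\le(1-q)/4$. Define

$$n_0(\varepsilon)=\varepsilon^{-6},\qquad n_1(\varepsilon)=\varepsilon^{-5},\qquad n_m(\varepsilon)=\varepsilon^{-4}/m+\varepsilon^{-3}\quad(m\ge2).$$

**Lemma 3 (One Gradient Step).** *Given $X\in\mathcal X_{\rm sym}$ and $0<\varepsilon\le1/2$, there is a design with budget $m$ that uses at most $C_0n_m(\varepsilon)$ orders, where $C_0$ depends only on $M$. All its schedules lie in $\mathcal X$ within distance $C\varepsilon$ of $X$. It produces an estimate $\widehat F$ with*

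$$\mathbb E_G\|\widehat F-PTX\|^2\le C\varepsilon^2\qquad\text{for all }G\in\mathcal G.$$

*Neither the design nor the estimate uses $\sigma$, and for $m\ge1$ only prices are used.*

These lemmas are proved in Appendices A.1 and A.2.

*Proof of the upper bounds in Theorems 1 and 2.* Let $q_1=(1+q)/2$, $q_2=(1+q_1)/2$ and $\varepsilon_k=q_2^k/2$. Start from $X^{(0)}(t)=t$.

In stage $k$, apply Lemma 3 to $(X^{(k)},\varepsilon_k)$. Add executions of $X^{(k)}$ so that the stage has exactly $\lceil C_0n_m(\varepsilon_k)\rceil$ orders. Let $X^{(k+1)}$ be the metric projection of $\widehat F$ onto $\mathcal X_{\rm sym}$.

Since $X^*\in\mathcal X_{\rm sym}$,

$$\|X^{(k+1)}-X^*\|\le\|\widehat F-PTX^{(k)}\|+\|PTX^{(k)}-TX^{(k)}\|+q\|X^{(k)}-X^*\|.$$

By Lemma 1 we may apply (8) to $F=TX^{(k)}$, and $\|F-X^{(k)}\|\le2\|X^{(k)}-X^*\|$. Thus $\delta_k=(\mathbb E\|X^{(k)}-X^*\|^2)^{1/2}$ satisfies

$$\delta_{k+1}\le q_1\delta_k+C\varepsilon_k.$$

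As $q_1<q_2$ and $\delta_0\le1$, induction gives $\delta_k\le C\varepsilon_k$. By (4), each order in stage $k$ has expected excess cost at most $C\varepsilon_k^2$.

Take any $\varepsilon\in(0,1]$. The stages with $\varepsilon_k>\varepsilon$ contribute at most $Cn_m(\varepsilon)\varepsilon^2$, by summing geometric series. The remaining orders contribute at most $CN\varepsilon^2$. Choose

$$\varepsilon=N^{-1/6},\qquad \varepsilon=N^{-1/5},\qquad \varepsilon=\max\{(Nm)^{-1/4},N^{-1/3}\} \tag{9}$$

for $m=0$, $m=1$ and $m\ge2$, respectively. Then $n_m(\varepsilon)\le2N$, and $N\varepsilon^2$ lies between $r_N(m)/2$ and $r_N(m)$. This proves the upper bounds in Theorem 1. The same policies are available in Theorem 2. ∎

### 3.2 Information in a Record and Lower Bounds

We perturb the kernel $G^\circ(t)=B(1-t)+(B-b)t^2/2$. Divide $(1/4,1/2)$ into $L$ open intervals $U_i=(x_i,x_i+h)$, where $h=1/(4L)$. Let $\mathcal I$ index those that contain none of the fixed times $t_1,\dots,t_p$. Take $p=0$ when there is no fixed grid, and require $L\ge2p$. Then $|\mathcal I|\ge1/(8h)$.

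Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and $|\psi''|\le1$. For $\omega\in\{-1,1\}^{\mathcal I}$, set

$$\Delta_i(t)=\eta h^2\psi\Big(\frac{t-x_i}{h}\Big),\qquad G_\omega=G^\circ+\sum_{i\in\mathcal I}\omega_i\Delta_i.$$

Let $X^\circ$ and $X_\omega$ be the optimal schedules for $G^\circ$ and $G_\omega$. Any schedule $X$ defines guesses $\widehat\omega_i(X)=\operatorname{sign}\langle X-X^\circ,\Delta_i'\rangle$, with $\operatorname{sign}0=1$.

**Lemma 4 (Separation).** *We have $X^\circ(t)=\frac12+\frac q2(t-\frac12)$ on $(0,1)$. There are $\eta,h_0>0$, depending only on $b$ and $B$, such that for $h\le h_0$ every $G_\omega$ is in $\mathcal G$, $\|X_\omega-X^\circ\|\le Ch$, and*

$$J_{G_\omega}(X)-J_{G_\omega}^*\ge ch^3\,\#\{i:\widehat\omega_i(X)\ne\omega_i\}\qquad\text{for all }X\in\mathcal X.$$

Let $\omega^i$ be $\omega$ with its $i$th sign reversed. Consider one order with schedule $X$. Let $Q$ be the sum, over $i\in\mathcal I$, of the Kullback–Leibler divergences between the laws of its record under $G_\omega$ and $G_{\omega^i}$.

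**Lemma 5 (Information per Order).** *Put $e=X-X^\circ$. Suppose the record consists of the cost and the data listed below.*

1. *For $m$ linear summaries, $Q\le C\min\{(m+1)h^3,h^2\}$. For the full path, $Q\le Ch^2$.*
2. *For one price at any time, $Q\le C(h^4+h^3\|e\|^2)$.*
3. *For the prices at $t_1,\dots,t_p$, $Q\le C(h^5+h^3\|e\|^2)$.*

These lemmas are proved in Appendices A.3 and A.4.

*Proof of the lower bounds in Theorems 1 and 2.* Fix a policy. Let $\mathbb P_\omega$ be the law of its randomization and all $N$ records under $G_\omega$. Let $\bar{\mathbb E}$ denote expectation with $\omega$ uniform, and let $\bar R$ be the corresponding average regret.

Write $\bar\kappa$ for the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})$ over $\omega$ and $i$. The chain rule gives

$$\bar\kappa\le8h\sum_{n=1}^N\bar{\mathbb E}\,Q_n.$$

By Pinsker's and Jensen's inequalities, the guesses defined by the $n$th schedule $X_n$ have average error probability at least $\frac12(1-\sqrt{\bar\kappa/2})$. Lemma 4 therefore shows that

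$$\bar\kappa\le\tfrac12\quad\Longrightarrow\quad\bar R\ge cNh^2. \tag{10}$$

We may assume $\bar R\le Nh^2$, since otherwise the conclusion of (10) already holds. By (4) and Lemma 4,

$$\sum_{n=1}^N\bar{\mathbb E}\|X_n-X^\circ\|^2\le2\bar R/b+CNh^2\le CNh^2.$$

Lemma 5 now gives

$$\bar\kappa\le\begin{cases}CNh^6&\text{for a fixed grid, including }m=0,\\ CNh^5&\text{for one price},\\ CN\min(mh^4,h^3)&\text{for }m\ge2\text{ summaries or the full path}.\end{cases}$$

Take $\varepsilon$ from the corresponding case of (9) and $L=\lceil C_1/\varepsilon\rceil$. For a large enough constant $C_1$ we have $h\le h_0$, $L\ge2p$ and $\bar\kappa\le1/2$. Hence $\bar R\ge cN\varepsilon^2$, which is the claimed bound in each case. ∎

## 4 Power-law Kernels

Assumption 1 excludes the singular kernel $t^{-\gamma}$. We now consider a nonparametric class around it.

**Assumption 2 (Power-law Decay).** Constants $0<\gamma<1$ and $0<b<B$ are known. The kernel belongs to the class $\mathcal H_\gamma$ of functions

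$$G(t)=\frac1{\Gamma(\gamma)}\int_0^\infty e^{-\rho t}\rho^{\gamma-1}k(\rho)\,d\rho,\qquad k\text{ measurable},\quad b\le k\le B. \tag{11}$$

A constant $k$ gives $G(t)=kt^{-\gamma}$. We restrict attention to strategies of finite expected cost. They have no atoms, so the last term in (1) is absent.

**Theorem 3.** *Under Assumption 2, for every $N\ge2$,*

$$c\sqrt N\le R_N(0;\mathcal H_\gamma)\le C\sqrt N(\log N)^9,\qquad R_N(1;\mathcal H_\gamma)\le C(\log N)^{11}.$$

*The last bound is attained using only one randomly timed price per order.*

The proof is in Appendix A.5. It uses the following published result.

**Lemma 6 ([10, Theorem 2.24]; [18, Theorem 4]).** *Let $G$ be completely monotone on $(0,\infty)$ and integrable at zero, with $G(0+)=\infty$. Among finite signed measures $\mu$ on $[0,1]$ with total mass one and $J_G(|\mu|)<\infty$, the cost $J_G$ has a unique minimizer. It is a probability measure with density*

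$$u^*(t)=\sum_{j\ge0}a_j(t-\tfrac12)^{2j},\qquad a_j\ge0,\quad 0<t<1.$$

For $G\propto t^{-\gamma}$, this density is proportional to $(t(1-t))^{(\gamma-1)/2}$ [10].

**Remark 2.** Li et al. [13, Theorem 2] show that, for power-law kernels of unknown exponent, every proper reduction of the sampled trajectory fails to be sufficient. Theorem 3 concerns the financial cost of a reduction. Over $\mathcal H_\gamma$, keeping one randomly timed price adds at most a polylogarithmic amount to the minimax regret. Keeping only the average execution price adds at least order $\sqrt N$ for large $N$.

## 5 Limitations

Impact is linear in the traded quantity throughout. For bounded kernels this is the natural setting, since nonlinear impact then admits price manipulation [9]. For singular kernels it is a real restriction, and Theorem 3 does not cover concave instantaneous impact.

The model has no signal, spread, risk aversion or separate temporary impact. Orders have equal size and duration, and impact does not carry over between them. Schedules and sampling times are fixed at the start of each order. Prices are observed without microstructure noise, which matters for $m\ge2$ because our design uses returns over short intervals.

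The rates are worst-case statements over the stated classes, and smaller parametric families may be easier to learn. We have not optimized the constants or the logarithmic powers in Theorem 3. Adaptation to unknown $b$, $B$ or $\gamma$ is not treated, nor are general singular convex kernels.

## A Appendix

### A.1 Proof of Lemma 2

Write $\mu=\mu_X$, and let $\widehat I$ denote the dyadic parent of $I$.

**Number of leaves.** A point lies in at most five of the sets $5I'$ with $I'$ dyadic of length $2\ell$. By (7), at most $5/w(2\ell)\le10\ell/\varepsilon^2$ such intervals are bisected. The number of leaves of length $\ell$ is therefore at most $\min(1/\ell,20\ell/\varepsilon^2)\le20z(\ell)/\varepsilon$.

**Bounded overlap.** Suppose $I,I'$ are leaves and $I'$ meets $3I$. We claim that $|I'|\ge|I|/2$. Otherwise the parent $\widehat{I'}$ has length at most $|I|/2$ and lies in $3I$. Then $5\widehat{I'}\subset5I$, so

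$$\mu(5\widehat{I'})\le w(|I|)\le w(|\widehat{I'}|).$$

This is impossible because $\widehat{I'}$ was bisected.

Let $x\in[0,1)$ belong to the leaf $I_x$, and suppose $x\in3I$ for a leaf $I$. The claim gives $|I|\le2|I_x|$. If $|I|\le|I_x|$, then $I\subset3I_x$, and the claim also gives $|I|\ge|I_x|/2$. So there are three possible lengths for $I$, and at most three intervals of each length. The point $1$ lies in $3I$ only for the last leaf. Hence each point of $[0,1]$ lies in at most nine of the sets $3I$.

**Approximation.** Let $o_I$ be the essential oscillation of $F$ on a leaf $I$. By monotonicity, it is at most the difference between the averages of $F$ on the right and left thirds of $3I$. The same difference for $X$ is at most $\mu(3I)$. By Cauchy–Schwarz,

$$o_I\le\mu(3I)+(2/|I|)^{1/2}\|F-X\|_{L^2(3I)}.$$

Since $\mu(3I)\le w(|I|)$, we have $|I|\mu(3I)^2\le\varepsilon^2|I|+\varepsilon^2\mu(3I)$. The function $F-X$ vanishes outside $[0,1]$, so bounded overlap gives

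$$\sum_I|I|\,o_I^2\le20\varepsilon^2+36\|F-X\|^2.$$

The oscillations of $F$ on the $M$ cells of $I$ sum to at most $o_I$. Thus $\|F-PF\|^2\le M^{-1}\sum_I|I|o_I^2$, and (8) follows. ∎

### A.2 Proof of Lemma 3

Summing over dyadic lengths gives $\sum_\ell z(\ell)^{1/2}\le2/(1-2^{-1/2})<7$. Let $K$ be the number of cells. Lemma 2 and the inequality $\varepsilon/\ell\le1/z(\ell)$ imply

$$K\le C\varepsilon^{-1},\qquad\sum_{\text{cells }A}|A|^{-1/2}\le C\varepsilon^{-3/2}, \tag{12}$$

with constants depending only on $M$.

**The case $m\ge1$.** Every order executes $X$. On a cell $A=[x,y)$, the function $P\varphi_X'$ equals $d_A/|A|$, where by (3)

$$d_A=(\bar S_y-\bar S_x)-(\bar S_{1-x}-\bar S_{1-y}).$$

Given unbiased estimates $\widehat d_A$, set $\widehat F=PX+(2B)^{-1}\sum_A\widehat d_A|A|^{-1}\mathbf 1_A$. Then

$$\mathbb E\|\widehat F-PTX\|^2=(2B)^{-2}\sum_A\operatorname{Var}(\widehat d_A)/|A|. \tag{13}$$

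For $m\ge2$, observe each of the $2K$ required increments on $\lceil\varepsilon^{-3}\rceil$ different orders and average. One order accommodates $\lfloor m/2\rfloor$ increments. The number of orders is thus at most

$$\big(1+2K/\lfloor m/2\rfloor\big)\lceil\varepsilon^{-3}\rceil\le C_0n_m(\varepsilon).$$

Each increment for the cell $A$ has variance $\sigma^2|A|$, so $\operatorname{Var}(\widehat d_A)\le4\sigma^2|A|\varepsilon^3$. By (12), the error (13) is at most $C\varepsilon^2$.

For $m=1$, observe each of the four prices in $d_A$ on $\lceil\varepsilon^{-7/2}|A|^{-1/2}\rceil$ separate orders. By (12) this takes at most $C_0\varepsilon^{-5}$ orders. The error (13) is at most $C\varepsilon^{7/2}\sum_A|A|^{-1/2}\le C\varepsilon^2$.

**The case $m=0$.** We first move a small part of the order into blocks at the cell endpoints. This makes room for perturbations that never sell. Put

$$a(\ell)=\frac{\varepsilon^{3/2}\ell^{-1/2}}{140}=\frac{w(\ell)z(\ell)^{1/2}}{140}.$$

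For each leaf $I$ of length $\ell$, remove mass $a(\ell)$ in proportion to the restriction of the original measure $\mu_X$ to $5\widehat I$. Since $\mu_X(5\widehat I)>w(2\ell)\ge w(\ell)/2$, the fraction removed is at most $z(\ell)^{1/2}/70$. A point lies in $5\widehat I$ for at most ten leaves of each length. The total fraction removed at any point is therefore less than one.

Return the mass of leaf $I$ by giving each of its $M$ cells two blocks of size $a(\ell)/(2M)$, one at each endpoint. Call the resulting schedule $Y\in\mathcal X$.

The operation for $I$ changes the schedule by at most $a(\ell)$, and only on $5\widehat I$. By Lemma 2, the total change from leaves of length $\ell$ has squared norm at most

$$C\,\frac{z(\ell)}{\varepsilon}\,a(\ell)^2\ell\le C\varepsilon^2z(\ell).$$

Summing the norms over $\ell$ gives $\|Y-X\|\le C\varepsilon$.

Let $\chi_A=|A|^{-1/2}\mathbf 1_A$ and $\tau=\varepsilon^{3/2}/(280M^{3/2})$, so that $\tau|A|^{-1/2}=a(\ell)/(2M)$. Adding $\pm\tau\chi_A$ to $Y$ moves one of the two blocks of $A$ to the other endpoint. Hence for any signs $s_A$, the function $Z=\tau\sum_As_A\chi_A$ satisfies

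$$Y\pm Z\in\mathcal X,\qquad\|Z\|=\tau\sqrt K\le C\varepsilon.$$

By part 2 of Lemma 1,

$$\tfrac12\big(J(Y-Z)-J(Y+Z)\big)=\tau\sum_As_A\langle\varphi_Y',\chi_A\rangle. \tag{14}$$

Let $K'\in[K,2K)$ be a power of two. Index $K$ columns of a $K'\times K'$ Hadamard matrix by the cells, and denote their entries by $s_{jA}$. For each row $j$, execute each of the corresponding schedules $Y\pm Z$ exactly $n'=\lceil\varepsilon^{-6}/K'\rceil$ times. This uses $2K'n'\le C_0\varepsilon^{-6}$ orders.

The averaged costs give independent unbiased estimates $y_j$ of (14), each with variance at most $\sigma^2/n'$. The columns are orthogonal, so $(\tau K')^{-1}\sum_js_{jA}y_j$ is unbiased for $\langle\varphi_Y',\chi_A\rangle$. Its variance is at most $\sigma^2/(\tau^2K'n')\le C\varepsilon^3$.

These coefficients give an estimate $\widehat F$ of $PTY=PY+P\varphi_Y'/(2B)$ with mean squared error at most $CK\varepsilon^3\le C\varepsilon^2$. Finally, $\|PTY-PTX\|\le\|Y-X\|\le C\varepsilon$. ∎

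### A.3 Proof of Lemma 4

Note that $|\psi|\le1$ and $|\psi'|\le1$. Take

$$\eta=\min\{B-b,\ b\|\psi'\|^2/4\},\qquad h_0=b\|\psi'\|^2/(8B),$$

and write $\Delta=\sum_i\omega_i\Delta_i$. Then $G_\omega''\ge0$, $-G_\omega'(0)=B$, $-G_\omega'(1)=b$ and $G_\omega(1)>0$. Hence $G_\omega\in\mathcal G$.

For $G_\omega$, the function $\Phi$ in (5) is continuously differentiable, with $\Phi'(x)=q/2+\Delta''(|x|)/(2B)$. The fixed point equation gives, on $(0,1)$,

$$X_\omega'=\frac q2+v,\qquad v(t)=\frac1{2B}\int\Delta''(|t-s|)\,\mu_{X_\omega}(ds),\qquad|v|\le\frac\eta{2B}.$$

Taking $\Delta=0$ and using symmetry gives the formula for $X^\circ$. By (5), the maps $T$ for $G_\omega$ and $G^\circ$ differ by at most $\eta h/(2B)$ in norm. The contraction property then gives $\|X_\omega-X^\circ\|\le\eta h/(2b)$.

Also by (5), $\mu_{X_\omega}$ has an atom $\alpha\ge b/(2B)$ at zero. For $t\in U_i$, the atom at one contributes nothing to $v(t)$, since $1-t>1/2$. Thus $2Bv(t)=\alpha\omega_i\Delta_i''(t)+\zeta(t)$ on $U_i$, where

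$$|\zeta(t)|=\Big|\frac q2\big(\Delta'(t)+\Delta'(1-t)\big)+\int_0^1\Delta''(|t-s|)v(s)\,ds\Big|\le\eta\Big(h+\frac\eta{2B}\Big)\le\frac{\eta b\|\psi'\|^2}{4B}.$$

We have $\|\Delta_i'\|^2=\eta^2h^3\|\psi'\|^2$ and $\int|\Delta_i|\le\eta h^3$. Integration by parts therefore yields

$$\omega_i\langle X_\omega-X^\circ,\Delta_i'\rangle=-\omega_i\langle v,\Delta_i\rangle\ge\frac b{8B^2}\|\Delta_i'\|^2.$$

If $\widehat\omega_i(X)\ne\omega_i$, it follows that $|\langle X-X_\omega,\Delta_i'\rangle|\ge b\|\Delta_i'\|^2/(8B^2)$. The functions $\Delta_i'$ are orthogonal, so Bessel's inequality and (4) complete the proof. ∎

### A.4 Proof of Lemma 5

Write $\mu=\mu_X$ and $\mu^\circ=\mu_{X^\circ}$, and extend $\Delta_i$ by zero to $\mathbb R$. Reversing $\omega_i$ changes the mean price path by $\pm2D_i$, where $D_i=\Delta_i*\mu$ is smooth and vanishes on $[0,1/4]$.

Associate with a summary $\int S\,d\lambda$ the function $y(t)=\lambda((t,1])$ on $(0,1)$. Then

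$$\int D_i\,d\lambda=\langle D_i',y\rangle,\qquad\int W\,d\lambda=\int_0^1y\,dW.$$

The cost corresponds to $y=1-X$, and the price at $t$ to $y=\mathbf 1_{[0,t)}$. Let $V$ be the span of the functions associated with the record, and let $\Pi_V$ be the orthogonal projection onto it. The formula for the divergence between Gaussian shifts gives

$$Q=\frac2{\sigma^2}\sum_i\|\Pi_VD_i'\|^2. \tag{15}$$

For the full path, (15) holds with $V=L^2(0,1)$ by the Cameron–Martin theorem.

We use one estimate repeatedly. Let $y\in L^2(0,1)$ be extended by zero, and let $f$ be an average of translates or reflected translates of $y$. Then $\|f\|_{L^2(\mathbb R)}\le\|y\|$, so Bessel's inequality gives

$$\sum_i\langle\Delta_i',f\rangle^2\le\eta^2h^3\|y\|^2. \tag{16}$$

**Part 1.** We have $\langle D_i',y\rangle=\langle\Delta_i',\int y(\cdot+s)\mu(ds)\rangle$. Applying (16) to an orthonormal basis of $V$ gives $Q\le Ch^3\dim V$. Also $\|D_i'\|^2\le\eta^2h^3$ and $|\mathcal I|\le1/(4h)$, so $Q\le Ch^2$.

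**Parts 2 and 3.** Let $V_1$ be the span of the functions associated with the recorded prices. Its elements are step functions with a bounded number of jumps, whereas $X^\circ$ has slope $q/2$. Hence $\operatorname{dist}(1-X^\circ,V_1)\ge2c_0$, where $c_0>0$ depends only on $q$ and the number of prices.

If $\|e\|>c_0$, part 1 gives $Q\le Ch^3\le Ch^3\|e\|^2$, as required. Suppose that $\|e\|\le c_0$. The component of $1-X$ orthogonal to $V_1$ then has norm at least $c_0$. Since $\|1-X\|\le1$,

$$\|\Pi_VD_i'\|^2\le C\Big(\|\Pi_{V_1}D_i'\|^2+\Big(\int D_i\,d\mu\Big)^2\Big). \tag{17}$$

With $\nu=\mu-\mu^\circ$, we have

$$\int D_i\,d\mu=\iint\Delta_i(t-s)\big[\mu^\circ(ds)\mu^\circ(dt)+\mu(ds)\nu(dt)+\nu(ds)\mu^\circ(dt)\big].$$

The law of $t-s$ under $\mu^\circ\otimes\mu^\circ$ has a bounded density on $(0,1)$, so the first term is $O(h^3)$. By (6), each of the other terms equals $\pm\langle\Delta_i',f\rangle$. Here $f$ is an average of translates or reflected translates of $e$, and does not depend on $i$. Thus (16) gives

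$$\sum_i\Big(\int D_i\,d\mu\Big)^2\le C(h^5+h^3\|e\|^2). \tag{18}$$

For one price at time $t$, the quantity $\|\Pi_{V_1}D_i'\|^2$ is zero if $t\le1/4$ and equals $D_i(t)^2/t$ otherwise. The $\Delta_i$ have disjoint supports, so Jensen's inequality gives $\sum_iD_i(t)^2\le\eta^2h^4$. With (15), (17) and (18), this proves part 2.

For a fixed grid, $\|\Pi_{V_1}D_i'\|^2\le C\sum_jD_i(t_j)^2$. Since $\Delta_i(t_j)=0$ for $i\in\mathcal I$, the atoms of $\mu^\circ$ do not contribute to $D_i(t_j)$, and

$$D_i(t_j)=\frac q2\int_0^{t_j}\Delta_i(x)\,dx+\langle\Delta_i',e(t_j-\cdot)\rangle.$$

By (16), $\sum_iD_i(t_j)^2\le C(h^5+h^3\|e\|^2)$. This proves part 3. ∎

### A.5 Proof of Theorem 3

We identify densities with measures and set $\|\nu\|_\gamma^2=\iint|t-s|^{-\gamma}\nu(ds)\nu(dt)$. Each kernel $e^{-\rho|t-s|}$ is positive semidefinite. Hence (11) and the first-order condition in Lemma 6 give

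$$\frac b2\|\nu\|_\gamma^2\le J_G(\nu)\le\frac B2\|\nu\|_\gamma^2,\qquad J_G(\mu)-J_G^*=J_G(\mu-u^*) \tag{19}$$

for signed measures $\nu$ with $J_G(|\nu|)<\infty$ and strategies $\mu$ of finite cost. Comparison with the uniform density shows that $J_G^*\le C$ and $\|u^*\|_\gamma\le C$.

**Step 1: a small set of strategies.** Let $d=\lceil C_1\log N\rceil$, with $C_1$ a large constant. Call the intervals $[2^{-j-1},2^{-j}]$, $1\le j\le d$, and their reflections about $1/2$ *layers*. Let $\mathcal V$ be the space of functions, symmetric about $1/2$, that are polynomials of degree at most $2d$ on each layer and vanish elsewhere. Define

$$\mathcal K=\Big\{u\in\mathcal V:\ u\ge0,\ \int u=1,\ \|u\|_\gamma\le C_2\Big\}.$$

We claim that, for large enough $C_1$ and $C_2$, each $G\in\mathcal H_\gamma$ admits $\bar u\in\mathcal K$ with $J(\bar u)\le J^*+1/N$.

Consider a layer $[\ell,2\ell]$. By Lemma 6, on the complex disc with center $3\ell/2$ and radius $\ell$ we have $|u^*|\le u^*(\ell/2)\le1/\ell$. The last inequality holds because $u^*$ is nonincreasing on $(0,1/2)$ and has mass $1/2$ there. By Cauchy's estimate, the Taylor polynomial of degree $2d$ at $3\ell/2$ has error at most $2^{-2d}/\ell\le2^{1-d}$ on the layer.

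Add $2^{1-d}$ to each polynomial and reflect. This gives $\tilde u\in\mathcal V$ with $u^*\le\tilde u\le u^*+2^{2-d}$ on the layers. Since $G\ge0$,

$$J(\tilde u)\le J(u^*+2^{2-d})\le J^*+C2^{-d}.$$

The mass of $u^*$ on any interval of length $\delta$ is at most $\delta^{\gamma/2}\|u^*\|_\gamma$. Thus $\int\tilde u\ge1-C2^{-\gamma d/2}$. Normalizing $\tilde u$ gives the required $\bar u$, whose norm is bounded by (19).

**Step 2: an inverse inequality.** For $f\in\mathcal V$ and a layer $\Lambda$ of length $\ell$,

$$\sup_\Lambda|f|\le Cd^2\ell^{\gamma/2-1}\|f\|_\gamma. \tag{20}$$

To prove this, let $A=\sup_\Lambda|f|$. Markov's polynomial inequality gives $|f'|\le8d^2A/\ell$ on $\Lambda$. So $f$ has constant sign and $|f|\ge A/2$ on a subinterval of length $\delta=\ell/(16d^2)$. Let $\chi$ be the tent function of height one on that subinterval. The Fourier formula $\|f\|_\gamma^2=c_\gamma\int|\xi|^{\gamma-1}|\hat f(\xi)|^2d\xi$, Cauchy–Schwarz and scaling give

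$$\frac{A\delta}4\le|\langle f,\chi\rangle|\le C\|f\|_\gamma\Big(\int|\xi|^{1-\gamma}|\hat\chi(\xi)|^2d\xi\Big)^{1/2}=C\delta^{\gamma/2}\|f\|_\gamma.$$

This implies (20).

**Step 3: stochastic gradient descent.** We recall the argument of [11] in the Euclidean space $(\mathcal V,\|\cdot\|_\gamma)$, where $J$ is $b$-strongly convex by (19). On a closed convex set of densities, let $u_{n+1}$ be the projection of $u_n-\hat g_n/(bn)$. Suppose that the conditional mean of $\hat g_n$ agrees with $\nabla J(u_n)$ in all directions of integral zero, and that $\mathbb E\|\hat g_n\|_\gamma^2\le\Sigma$.

For $u$ in the set, put $\beta_n=\mathbb E\|u_n-u\|_\gamma^2$. Expanding the square in the update gives

$$\mathbb EJ(u_n)-J(u)\le\frac b2\big((n-1)\beta_n-n\beta_{n+1}\big)+\frac\Sigma{2bn}.$$

Summing over $n$,

$$\sum_{n\le N}\big(\mathbb EJ(u_n)-J(u)\big)\le\frac{\Sigma(1+\log N)}{2b}. \tag{21}$$

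**Step 4: one price.** Execute $u_n\in\mathcal K$. Choose one of the $2d$ layers uniformly, let $\ell$ be its length, and record $S_t$ at a uniform time $t$ in it. Let $\hat g_n\in\mathcal V$ represent the functional $f\mapsto4d\ell S_tf(t)$. By (3) and the symmetry of $f$, the mean of this functional is $2\int\bar Sf=\int\varphi f$, where $\varphi$ is the potential of $u_n$. This is the derivative of $J$ at $u_n$ in the direction $f$.

By (20) and $G(t)\le Bt^{-\gamma}$,

$$0\le\bar S_t\le Cd^2\int_0^1|t-s|^{-\gamma}\big(s^{\gamma/2-1}+(1-s)^{\gamma/2-1}\big)ds\le Cd^2\ell^{-\gamma/2}.$$

Here we used $\int_0^\infty|t-s|^{-\gamma}s^{\gamma/2-1}ds=Ct^{-\gamma/2}$ and $\min(t,1-t)\ge\ell$. A second use of (20) gives $\|\hat g_n\|_\gamma\le Cd^3\ell^{\gamma/2}|S_t|$. We may therefore take $\Sigma=Cd^{10}$. Applying (21) with $u=\bar u$ proves $R_N(1;\mathcal H_\gamma)\le C(\log N)^{11}$.

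**Step 5: upper bound from costs.** Let $u^\sharp\in\mathcal V$ be the density proportional to $\ell^{\gamma/2-1}$ on each layer of length $\ell$. Its normalizing constant lies in $[c,C]$, and the triangle inequality gives $\|u^\sharp\|_\gamma\le Cd$.

Put $s=N^{-1/4}$ and run Step 3 on $(1-s)\mathcal K+su^\sharp$. By (19), the point $(1-s)\bar u+su^\sharp$ has excess cost at most $2/N+Cs^2d^2$.

Let $f_1,\dots,f_D$ be an orthonormal basis of $\{f\in\mathcal V:\int f=0\}$, so that $D\le Cd^2$. By (20), $|f_j|\le Cd^2u^\sharp$. Hence $u_n\pm\tau f_j$ are probability densities for $\tau=cs/d^2$.

At each step, choose $j$ uniformly and execute both densities. With realized costs $\widehat J_\pm$, set

$$\hat g_n=D\,\frac{\widehat J_+-\widehat J_-}{2\tau}\,f_j.$$

Since $J$ is quadratic, this is unbiased in the required directions. We may take $\Sigma=CD^2(d^2+\tau^{-2})\le Cd^8/s^2$. The two orders have total expected cost at most $2J(u_n)+B\tau^2$. By (21), the regret is at most

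$$C\big(d^9/s^2+Ns^2d^2+1\big)\le C\sqrt N(\log N)^9.$$

**Step 6: two kernels with different optima.** Let $G_0(t)=\frac{b+B}2t^{-\gamma}$, with optimal density $u_0$ and schedule $X_0$. The density $u_0$ is positive, continuous and unbounded on $(0,1)$.

Choose a nonzero continuous function $a$ on $[1,2]$ such that $H(t)=\int_1^2e^{-\rho t}a(\rho)\,d\rho$ satisfies the two linear constraints

$$H(0)=0,\qquad J_H(u_0)=0.$$

For a small constant $\theta_0$ and $0\le\theta\le\theta_0$, the kernel $G_\theta=G_0+\theta H$ lies in $\mathcal H_\gamma$. Write $E_\theta(\mu)=J_{G_\theta}(\mu)-J_{G_\theta}^*$.

Let $p_\rho(t)=\int_0^1e^{-\rho|t-s|}u_0(s)\,ds$, so that $p_\rho''=\rho^2p_\rho-2\rho u_0$ on $(0,1)$. We claim that the potential $\varphi^H=\int_1^2a(\rho)p_\rho\,d\rho$ is not identically zero. Indeed, if $\int a\rho^{2j}p_\rho\,d\rho\equiv0$, then differentiating twice gives

$$\int a\rho^{2j+2}p_\rho\,d\rho=2u_0\int a\rho^{2j+1}d\rho.$$

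The left side is bounded and $u_0$ is not, so both sides vanish. By induction, $\varphi^H\equiv0$ would force all odd moments of $a$ to vanish. Polynomials in $\rho^2$ are dense in $C[1,2]$, so this would give $a=0$.

The continuous function $\varphi^H$ has mean $2J_H(u_0)=0$ under $u_0$, so it is negative on some interval. Mix $u_0$ with the uniform density on that interval, giving the latter weight $x$. By (19), the cost of the mixture under $G_\theta$ is at most $J_{G_0}^*-c\theta x+Cx^2$. Taking $x$ to be a small multiple of $\theta$ gives

$$J_{G_\theta}^*\le J_{G_0}^*-c_1\theta^2. \tag{22}$$

**Step 7: lower bound from costs.** For every strategy $\mu$ of finite cost, with schedule $X$,

$$|J_H(\mu)|\le C\min\big\{E_0(\mu)^{1/2},\ \|1-X\|\big\}. \tag{23}$$

For the first bound, let $J_\rho$ be the cost for the kernel $e^{-\rho t}$. Cauchy–Schwarz gives $|J_\rho(\mu)-J_\rho(u_0)|\le(2J_\rho(\mu-u_0))^{1/2}$. Integrate against $|a|$, and use $J_H(u_0)=0$ together with

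$$\int_1^2J_\rho(\mu-u_0)\,d\rho\le CE_0(\mu), \tag{24}$$

which follows from (11) and (19). For the second bound, use $|H(t)|\le Ct$ and $\iint|t-s|\,\mu(ds)\mu(dt)\le2\int_0^1(1-X)$.

The divergence between the laws of one realized cost under $G_0$ and $G_\theta$ is

$$\frac{\theta^2J_H(\mu)^2}{2\sigma^2\|1-X\|^2}\le C\theta^2E_0(\mu). \tag{25}$$

If $\|1-X\|\ge1/4$, the inequality follows from the first bound in (23). Otherwise $\|X-X_0\|\ge1/4$, because $\|1-X_0\|\ge1/2$ by symmetry. Part 2 of Lemma 1, applied to the kernels $e^{-\rho t}$ in (24), then gives $E_0(\mu)\ge c$. In that case (25) follows from the second bound in (23).

By (22) and (23), $E_\theta(\mu)\ge c_1\theta^2-C\theta E_0(\mu)^{1/2}$. Hence, for some $c_2>0$, no strategy has both $E_0(\mu)\le c_2\theta^2$ and $E_\theta(\mu)\le c_2\theta^2$.

Take $\theta=\theta_0N^{-1/4}$, and let $\mathcal R_0$ and $\mathcal R_\theta$ be the regrets of a policy under the two kernels. By (25) and the chain rule, the divergence between the laws of its full history is at most $C\theta^2\mathcal R_0$. If this bound exceeds $1/2$, then $\mathcal R_0\ge c\sqrt N$. Otherwise Pinsker's inequality gives, for every $n$,

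$$\mathbb P_0\big(E_0(\mu_n)>c_2\theta^2\big)+\mathbb P_\theta\big(E_0(\mu_n)\le c_2\theta^2\big)\ge\tfrac12.$$

It follows that $\mathcal R_0+\mathcal R_\theta\ge c_2N\theta^2/2\ge c\sqrt N$. ∎
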